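# Rotating Observation Directions and the 1/3 Power Law in Numerical Integration of Linear Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the terminal mean-square error for a linear stochastic differential equation (SDE) with additive noise when the driving Wiener process is observed through $N$ scalar projections, with freely chosen nonrandom times and directions. The minimal error obeys a $1/3$ power law in which a concave spectral function $\kappa(H)$ replaces the trace of a local sensitivity matrix $H$. For two noise channels, $\kappa(H)=\operatorname{Tr}H+6\sqrt{\det H}$. We also compute $\kappa(H)$ when $H$ has two distinct positive eigenvalues and one multiplicity divides the other. For every $H$, in any dimension, we determine $\kappa(H)$ within a factor of 2. Sampling along the principal axes of $H$ is optimal only when its positive eigenvalues coincide. Otherwise oblique directions do strictly better, even for decoupled systems. For certain infinite systems of independent Ornstein–Uhlenbeck processes, rotating directions attain a convergence order that no choice of separate grids for the channels attains.

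**Keywords:** stochastic differential equation, numerical integration, Kalman filter, observation control, eigenvalue interlacing, Calogero–Sutherland energy.

## 1. Introduction

A strong numerical solution of an SDE is computed from finitely many values of the driving Wiener process $W$. Its accuracy is limited by that of the conditional expectation given these values, so the values should be selected with care. For scalar equations, the limiting accuracy was found on uniform grids by [Clark and Cameron (1980)], on regularly generated grids by [Cambanis and Hu (1996)], and for arbitrary, including adaptive, sampling times by [Müller-Gronbach (2004)]. The optimal grid densities are cube roots, as in the design theory of [Sacks and Ylvisaker (1966)]. For multivariable linear SDEs, [Vladimirov (2025)] treats the grid as an observation control for a Kalman filter and expresses this $1/3$ power law through the system Gramians.

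When $W$ has $m$ components, each point of such a grid costs $m$ scalar samples, however little some components matter. The closest earlier work on this issue is [Müller-Gronbach and Ritter (2007); Müller-Gronbach, Ritter and Wagner (2008)], on stochastic heat equations and infinite-dimensional Ornstein–Uhlenbeck processes. There, each component has its own grid, and the cost is the total number of scalar samples. However, a standard Wiener process has no preferred coordinates, and any projection $v^{\mathrm T}W_t$ can be simulated with one Gaussian random number. This suggests a question which we have not found in the literature: *in which directions should the noise be observed?*

One might expect to diagonalise the local sensitivity matrix $H$ of the system and apply the scalar law along each principal axis, which gives the local error constant $(\operatorname{Tr}H^{1/3})^3$. We show that this is suboptimal whenever $H$ has two distinct positive eigenvalues. For two channels, the optimal constant is $\operatorname{Tr}H+6\sqrt{\det H}$, attained by alternating between two oblique directions. In any dimension, the optimal constant satisfies

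$$
\ell(H)\le\kappa(H)\le 2\ell(H),\qquad
\ell(H):=4\int_0^\infty\Big(\sum_{p}(\lambda_p^{1/4}-s)_+\Big)^3\,\mathrm ds, \tag{1}
$$

where $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $H$. The advantage over the principal axes is unbounded as the dimension grows. We do not obtain a closed form of $\kappa$ for all spectra.

Section 2 turns the observation problem into approximation by matrix step functions, and Section 3 derives the $1/3$ power law in terms of $\kappa$. Sections 4 and 5 bound $\kappa$ from below by eigenvalue interlacing and from above by the inverse-square energy of charges on a circle. The bounds are shown to meet for a class of spectra in Section 6, and (1) is completed in Section 7. Section 8 applies the results to independent Ornstein–Uhlenbeck processes, and Section 9 concludes.

## 2. Directional observations and matrix step functions

Consider the linear SDE

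$$
\mathrm dX_t=AX_t\,\mathrm dt+B\,\mathrm dW_t,\qquad 0\le t\le T, \tag{2}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $W$ is a standard Wiener process in $\mathbb R^m$ independent of the square integrable initial state $X_0$. A *design* of size $N$ consists of nonrandom times $0\le t_1\le\dots\le t_N\le T$ and directions $v_1,\dots,v_N\in\mathbb R^m$. It produces the observations and the numerical solution

$$
y_k:=v_k^{\mathrm T}W_{t_k},\qquad \widehat X_T:=\mathbf E(X_T\mid X_0,y_1,\dots,y_N).
$$

The latter is computed by a Kalman filter for the pair $(X,W)$. Its innovations are scalar, so a simulation needs at most $N$ standard normal numbers. Our cost is $N$; arithmetic operations are not counted. Since times may repeat, both a common grid and separate grids for the components of $W$ are designs.

Let $\mathbb S_n^+$ be the set of real positive semi-definite symmetric matrices of order $n$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Frobenius inner product and norm. For a weight $M\in\mathbb S_n^+$, the minimal terminal error is

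$$
\mathcal T_N:=\inf\mathbf E\,|\sqrt M(X_T-\widehat X_T)|^2,
$$

with the infimum over designs of size $N$. Define a kernel and the *sensitivity matrix* by

$$
K(t):=B^{\mathrm T}\mathrm e^{(T-t)A^{\mathrm T}}\sqrt M,\qquad
H_t:=\dot K(t)\dot K(t)^{\mathrm T}=B^{\mathrm T}A^{\mathrm T}R_{T-t}AB. \tag{3}
$$

Here $R_t:=\mathrm e^{tA^{\mathrm T}}M\mathrm e^{tA}$ is the derivative of the observability Gramian. The function $F_t$ of [Vladimirov (2025)] equals $\frac1{12}\operatorname{Tr}H_t$.

We have $\sqrt M(X_T-\mathrm e^{TA}X_0)=\int_0^TK(t)^{\mathrm T}\mathrm dW_t$. Gaussian conditioning is an orthogonal projection, so the Ito isometry gives

$$
\mathbf E\,|\sqrt M(X_T-\widehat X_T)|^2
=\min_{c_1,\dots,c_N\in\mathbb R^n}\int_0^T\Big\|K(t)-\sum_{k:\,t_k\ge t}v_kc_k^{\mathrm T}\Big\|^2\mathrm dt. \tag{4}
$$

The *jump rank* of a matrix step function on an interval $I$ is the sum of the ranks of its jumps in the interior of $I$. Put

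$$
e_N(K,I):=\inf\Big\{\int_I\|K-G\|^2\,\mathrm dt:\ G\text{ is a step function of jump rank at most }N\Big\}.
$$

The step function in (4) has jump rank at most $N$. Conversely, a step function of jump rank at most $N-m$ has that form almost everywhere: split its jumps and its final value into matrices of rank one. Therefore, for $N\ge m$,

$$
e_N(K,[0,T])\le\mathcal T_N\le e_{N-m}(K,[0,T]). \tag{5}
$$

## 3. Spectral constant and 1/3 power law

On a short interval, $K$ is nearly affine. We therefore start with the kernel $t\mapsto tL$ on $[0,1]$, where $L$ has $m$ rows.

For a fixed design on $[0,1]$, consider the subspace of $L^2([0,1],\mathbb R^m)$ spanned by the constants and the functions $v_k1_{[0,t_k]}$. The squared distance from $t\mapsto tz$ to this subspace is $z^{\mathrm T}Cz$, where $C\in\mathbb S_m^+$ depends only on the design. Summation over the columns of $L$ gives

$$
e_N(tL,[0,1])=\inf_{\text{designs}}\langle C,H\rangle=:\varepsilon_N(H),\qquad H:=LL^{\mathrm T}. \tag{6}
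$$

By scaling, an affine kernel of slope $L$ on an interval of length $\delta$ has minimal error $\delta^3\varepsilon_N(H)$.

**Lemma 1.** *For every $H\in\mathbb S_m^+$, the limit $\kappa(H):=\lim_{N\to\infty}12N^2\varepsilon_N(H)$ exists, and*

$$
12(N+1)^2\varepsilon_N(H)\le\kappa(H)\le12(N+m)^2\varepsilon_N(H),\qquad N\ge0. \tag{7}
$$

*The function $\kappa$ is continuous, concave, nondecreasing and homogeneous of degree one. It depends only on the positive eigenvalues of $H$, counted with multiplicity. Moreover, $\kappa(\lambda)=\lambda$ for $m=1$, and*

$$
\kappa(H_1\oplus H_2)^{1/3}\le\kappa(H_1)^{1/3}+\kappa(H_2)^{1/3}. \tag{8}
$$

**Proof.** Join approximations of jump rank at most $N$ on $j$ equal subintervals. Each junction adds rank at most $m$, so $\varepsilon_{j(N+m)}\le\varepsilon_N/j^2$.

In the other direction, take a step function of jump rank less than $j(N+1)$. Split its jumps into rank-one terms, list them in time order, and cut $[0,1]$ at every $(N+1)$th term. This gives at most $j$ intervals, of lengths $\delta_i$, with jump rank at most $N$ on each. Since $\sum\delta_i^3\ge j^{-2}$, we obtain $\varepsilon_{j(N+1)-1}\ge\varepsilon_N/j^2$.

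As $\varepsilon_k$ is nonincreasing in $k$, both the lower and the upper limit of $k^2\varepsilon_k$ lie between $(N+1)^2\varepsilon_N$ and $(N+m)^2\varepsilon_N$. This holds for every $N$, which proves convergence and (7). Taking $m=1$ and $N=0$ gives $\kappa(\lambda)=\lambda$.

Concavity, monotonicity and homogeneity follow from (6). Rotating the directions shows orthogonal invariance. Zero rows of $L$ can be deleted without changing the error, so zero eigenvalues play no role.

By (6) and (7), $\kappa=\inf_N12(N+m)^2\varepsilon_N$ is an infimum of linear functions and is upper semicontinuous. If $H'$ is close enough to $H$, its ordered eigenvalues are at least $1-\eta$ times those of $H$, for a prescribed $\eta\in(0,1)$. Then $\kappa(H')\ge(1-\eta)\kappa(H)$, which gives lower semicontinuity.

Finally, block diagonal approximations give $\varepsilon_{N_1+N_2}(H_1\oplus H_2)\le\varepsilon_{N_1}(H_1)+\varepsilon_{N_2}(H_2)$. Hence $\kappa(H_1\oplus H_2)\le\kappa(H_1)/\nu^2+\kappa(H_2)/(1-\nu)^2$ for $0<\nu<1$. The infimum over $\nu$ yields (8). ∎

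**Theorem 2.** *For any SDE (2), horizon $T>0$ and weight $M\in\mathbb S_n^+$,*

$$
\lim_{N\to\infty}N^2\mathcal T_N=\frac{\gamma^3}{12},\qquad \gamma:=\int_0^T\sqrt[3]{\kappa(H_t)}\,\mathrm dt. \tag{9}
$$

*If $\gamma>0$, then for every sequence of designs attaining this limit, the empirical distribution of the times $t_k$ converges to the distribution with density $\psi(t)=\sqrt[3]{\kappa(H_t)}/\gamma$.*

**Proof.** Divide $[0,T]$ into $J:=\lceil N^{2/3}\rceil$ intervals of length $\delta=T/J$, with left endpoints $s_j$. On each, replace $K$ by its tangent at $s_j$, and call the result $\widetilde K$. The $L^2$-distance between $K$ and $\widetilde K$ is $O(J^{-2})=o(1/N)$. Since $\sqrt{e_N}$ is the distance to a set, it suffices by (5) to treat $\widetilde K$. Put $u_j:=\delta\,\kappa(H_{s_j})^{1/3}$, so that $\sum u_j\to\gamma$.

Suppose $G$ has jump ranks $N_j$ on these intervals, with $\sum N_j\le N$. By (7) and Hölder's inequality,

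$$
12\int_0^T\|\widetilde K-G\|^2\mathrm dt\ge\sum_j\frac{u_j^3}{(N_j+m)^2}\ge\frac{(\sum u_j)^3}{(N+mJ)^2}.
$$

For the upper bound, take $N_j:=\lfloor(N-mJ)u_j/\sum u_i\rfloor$, or $N_j:=0$ if all $u_i$ vanish. Joining the local approximations gives jump rank at most $N$, and (7) implies

$$
12\,e_N(\widetilde K,[0,T])\le\sum_j\frac{u_j^3}{(N_j+1)^2}\le\frac{(\sum u_j)^3}{(N-mJ)^2}.
$$

Since $J=o(N)$, this proves (9).

Now fix $s\in(0,T)$ and split the integral in (9) at $s$ as $\gamma=\gamma_1+\gamma_2$. For a sequence of designs attaining (9), let $\nu$ be a limit point of the proportion of times in $[0,s]$. The lower bound on $[0,s]$ and $[s,T]$ gives

$$
\gamma^3\ge\frac{\gamma_1^3}{(\nu+\eta)^2}+\frac{\gamma_2^3}{(1-\nu+\eta)^2}\qquad\text{for all }\eta>0.
$$

As $\eta\to0$, the equality case of Hölder's inequality forces $\nu=\gamma_1/\gamma$. ∎

The proof applies to any twice continuously differentiable kernel, so it also covers the two established ways of spending $N$ samples. A common grid of $\lfloor N/m\rfloor$ points amounts to arranging all entries of $K$ in one row. Separate grids amount to approximating each row of $K$ on its own, with the budget divided by Hölder's inequality. In these two classes, (9) holds with $\kappa$ replaced, respectively, by

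$$
\kappa_{\rm com}(H):=m^2\operatorname{Tr}H,\qquad \kappa_{\rm sep}(H):=\Big(\sum_pH_{pp}^{1/3}\Big)^3. \tag{10}
$$

The first recovers the terminal constant of [Vladimirov (2025)]. Concavity of the cube root and (8) give

$$
\kappa(H)\le(\operatorname{Tr}H^{1/3})^3\le\kappa_{\rm sep}(H)\le\kappa_{\rm com}(H). \tag{11}
$$

The second member corresponds to separate grids along the principal axes of $H$.

## 4. Lower bounds via eigenvalue interlacing

A rank-one jump can move all eigenvalues of a symmetric matrix, but it cannot move any of them past a neighbour. We exploit this through a bounded spectral potential. The use of such potentials to control rank-one updates is familiar from [Batson, Spielman and Srivastava (2012)]. Write $\operatorname{sym}Z:=(Z+Z^{\mathrm T})/2$.

**Lemma 3.** *Let $\Gamma$ be an $m\times m$ step function on $[0,1]$ of jump rank at most $N$, and let $Y(t):=tI_m-\operatorname{sym}\Gamma(t)$. Then, for all $d_1,\dots,d_m\ge0$,*

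$$
\sum_{p,q}\frac{d_pd_q(d_p+d_q)}2\int_0^1Y_{pq}^2\,\mathrm dt\ \ge\ \frac{(\sum_pd_p)^3}{12(N+m)^2}. \tag{12}
$$

**Proof.** Put $D:=\operatorname{diag}(d_p)$ and $U:=\sqrt D\,Y\sqrt D$; we may assume $D\neq0$. The left-hand side of (12) equals $\int_0^1\operatorname{Tr}(DU^2)\,\mathrm dt$, and $\dot U=D$ between jumps. For $c>0$, the function

$$
f(x):=\int_{-\infty}^x(c^2-y^2)_+\,\mathrm dy
$$

is continuously differentiable and nondecreasing, with values in $[0,\omega]$, where $\omega:=4c^3/3$.

For a symmetric matrix $V$ and a vector $z$, the eigenvalues of $V$ and $V+zz^{\mathrm T}$ interlace. Telescoping gives

$$
0\le\operatorname{Tr}f(V+zz^{\mathrm T})-\operatorname{Tr}f(V)\le\omega.
$$

Since $4\operatorname{sym}(uv^{\mathrm T})=(u+v)(u+v)^{\mathrm T}-(u-v)(u-v)^{\mathrm T}$, adding $\operatorname{sym}(uv^{\mathrm T})$ changes $\operatorname{Tr}f$ by a difference of two numbers in $[0,\omega]$. This change is at most $\omega$ in absolute value.

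The jumps of $U$ consist of at most $N$ such terms in total. Also, $0\le\operatorname{Tr}f(U)\le m\omega$. Integrating the derivative of $\operatorname{Tr}f(U)$ between jumps and using $f'(U)\succeq c^2I_m-U^2$, we obtain

$$
(N+m)\omega\ge\int_0^1\operatorname{Tr}(Df'(U))\,\mathrm dt\ge c^2\operatorname{Tr}D-\int_0^1\operatorname{Tr}(DU^2)\,\mathrm dt.
$$

The choice $c=\operatorname{Tr}D/(2(N+m))$ gives (12). ∎

To apply the lemma, discard zero eigenvalues and let $H=L^2$, where $L=\operatorname{diag}(\sigma_p)$ and $\sigma_p=\sqrt{\lambda_p}>0$. For a step function $G$, put $\Gamma:=L^{-1/2}GL^{-1/2}$. It has the same jump rank as $G$, and

$$
\|tL-G\|^2\ge\|\operatorname{sym}(tL-G)\|^2=\sum_{p,q}\sigma_p\sigma_qY_{pq}^2. \tag{13}
$$

Thus every representation of $(\sigma_p\sigma_q)$ as a positive combination of the weights in (12) gives a lower bound for $\kappa(H)$. One such representation exists for all spectra.

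**Theorem 4.** *For all $H\in\mathbb S_m^+$, we have $\kappa(H)\ge\ell(H)$, with $\ell$ given by (1).*

**Proof.** Put $a_p:=\lambda_p^{1/4}$ and $d_p(s):=(a_p-s)_+$. Then $-\frac{\mathrm d}{\mathrm ds}(d_p^2d_q^2)=2d_pd_q(d_p+d_q)$, whence

$$
\sigma_p\sigma_q=a_p^2a_q^2=4\int_0^\infty\frac{d_pd_q(d_p+d_q)}2\,\mathrm ds.
$$

Integrating (12) over $s$ and using (13) gives $12(N+m)^2\varepsilon_N(H)\ge\ell(H)$. Let $N\to\infty$. ∎

## 5. Rotating directions and inverse-square energy

For upper bounds, we assign a frequency to each principal axis and observe all axes at once. Channels with close frequencies are hard to separate, and the resulting error acts as a repulsion between frequencies.

A *symmetric configuration* is a set of distinct points $x_1,\dots,x_m$ of the circle $\mathbb R/\pi\mathbb Z$ which is invariant under $x\mapsto-x$. Define $p'$ by $x_{p'}=-x_p$. The indices then fall into pairs $\{p,p'\}$, except for those of the points $0$ and $\pi/2$, where $p'=p$.

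**Lemma 5.** *Let $H=L^2$, where $L=\operatorname{diag}(\sigma_p)$ and $\sigma_p\ge0$. For a symmetric configuration, put $\bar\sigma_p:=(\sigma_p+\sigma_{p'})/2$. Then*

$$
\kappa(H)\le\mathcal E:=\sum_p\sigma_p^2+6\sum_{p<q}\frac{\bar\sigma_p\bar\sigma_q}{\sin^2(x_p-x_q)}. \tag{14}
$$

**Proof.** For integers $k$, let $z_k:=(\mathrm e^{2\mathrm ikx_p})_{p}\in\mathbb C^m$. Let $Z_k$ be the Hermitian matrix with zero diagonal and

$$
(Z_k)_{pq}:=\frac{\mathrm i\,\mathrm e^{\mathrm i(2k+1)(x_p-x_q)}}{2\sin(x_p-x_q)},\qquad p\ne q.
$$

Entrywise subtraction gives

$$
Z_k-Z_{k-1}=I_m-z_kz_k^*. \tag{15}
$$

To pass to real matrices, let $Q$ be the unitary matrix with diagonal entry 1 at each index $p=p'$ and with the block

$$
\frac1{\sqrt2}\begin{bmatrix}\mathrm e^{\mathrm i\beta}&\mathrm e^{-\mathrm i\beta}\\-\mathrm i\mathrm e^{\mathrm i\beta}&\mathrm i\mathrm e^{-\mathrm i\beta}\end{bmatrix}
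$$

on each pair $\{p,p'\}$. Every pair has its own phase $\beta$. If $\Pi$ is the permutation matrix of $p\mapsto p'$, then complex conjugation acts by $\overline Q=Q\Pi$, $\overline{z_k}=\Pi z_k$ and $\overline{Z_k}=\Pi Z_k\Pi$. Hence $w_k:=Qz_k$ is real, and $\Xi_k:=QZ_kQ^*$ is real symmetric. Define

$$
G(t):=(k+\tfrac12)L-\sqrt L\,\Xi_k\sqrt L,\qquad k<t<k+1.
$$

By (15), the jump of $G$ at time $k$ is $v_kv_k^{\mathrm T}$, where

$$
v_k:=\sqrt L\,w_k=H^{1/4}w_k. \tag{16}
$$

Since $t-k-\frac12$ has zero mean over $(k,k+1)$,

$$
\int_k^{k+1}\|tL-G\|^2\mathrm dt=\tfrac1{12}\operatorname{Tr}H+\operatorname{Tr}\big((Q^*LQZ_k)^2\big). \tag{17}
$$

Write $Q^*LQ=\operatorname{diag}(\bar\sigma_p)+P$. The only possibly nonzero entries of $P$ are $P_{pp'}$ and $P_{p'p}$ for each pair, equal to $\frac12(\sigma_p-\sigma_{p'})\mathrm e^{\mp2\mathrm i\beta}$. Average (17) over independent uniform phases. The terms linear in $P$ vanish. A quadratic term $P_{pp'}(Z_k)_{p'q}P_{qq'}(Z_k)_{q'p}$ has zero mean unless $q=p'$, and then it vanishes because $Z_k$ has zero diagonal.

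The mean of (17) is therefore $\mathcal E/12$. For each $N$, some choice of phases gives error at most $N\mathcal E/12$ on $[0,N]$. Thus $N^3\varepsilon_{N-1}(H)\le N\mathcal E/12$, and (14) follows. ∎

The vector $w_k$ rotates through the angle $2x_p$ per step in the plane of each pair. Its entries at the points $0$ and $\pi/2$ are $1$ and $(-1)^k$. The interaction in (14) is the inverse-square potential of [Sutherland (1971)], with unequal charges, and $Z_k$ is a version of the corresponding Lax matrix of [Moser (1975)].

## 6. Exact values of the spectral constant

**Theorem 6.** *Let $H\in\mathbb S_m^+$.*

*(a) If $H$ has rank $r$ and all its positive eigenvalues equal $\lambda$, then $\kappa(H)=r^3\lambda$.*

*(b) If $H$ has rank two, with positive eigenvalues $\lambda,\mu$, then*

$$
\kappa(H)=\lambda+\mu+6\sqrt{\lambda\mu}. \tag{18}
$$

*(c) Suppose the positive eigenvalues of $H$ consist of $k$ copies of $\lambda$ and $r$ copies of $\mu$, where $k,r\ge1$ and $r$ divides $k$. Put $c:=\lambda^{1/3}$, and let $d$ be the positive root of $cd(c+d)=2\sqrt{\lambda\mu}$. Then*

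$$
\kappa(H)=(kc+rd)^3+r^3(\mu-d^3). \tag{19}
$$

**Proof.** (a) Here $\ell(H)=r^3\lambda=(\operatorname{Tr}H^{1/3})^3$. Apply Theorem 4 and (11).

(b) With $a:=\lambda^{1/4}\ge b:=\mu^{1/4}$, integration in (1) gives

$$
\ell(H)=(a-b)^4+\tfrac12\big((a+b)^4-(a-b)^4\big)=a^4+6a^2b^2+b^4.
$$

This is also the energy (14) of the configuration $\{0,\pi/2\}$.

(c) Since $c+d\ge2\sqrt{cd}$, we have $d^3\le\mu$. Apply (12) to two vectors $(d_p)$. The first equals $c$ on the eigenspace indices of $\lambda$ and $d$ on those of $\mu$. The second equals $0$ and $(\mu-d^3)^{1/3}$, respectively. The two weights add up to $\lambda$ on the first diagonal block, $\mu$ on the second, and $\sqrt{\lambda\mu}$ elsewhere. Their sum is thus $\sigma_p\sigma_q$, and (13) shows that $\kappa(H)$ is at least the right-hand side of (19).

For the upper bound, first let $r=1$. Use indices $0,\dots,k$, with $\sigma_0=\sqrt\mu$, $d_0=d$, and $\sigma_p=\sqrt\lambda$, $d_p=c$ for $p\ge1$. On the simplex $0=x_0<x_1<\dots<x_k<\pi$, the function

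$$
\sum_{p<q}d_pd_q\ln\sin(x_q-x_p)
$$

is strictly concave and tends to $-\infty$ at the boundary. Its unique maximiser is invariant under $x_p\mapsto\pi-x_{k+1-p}$, $p\ge1$. It is therefore a symmetric configuration with $\bar\sigma_p=\sigma_p$. At this configuration,

$$
\sum_{p\ne q}d_p\cot(x_q-x_p)=0. \tag{20}
$$

This follows from stationarity for $q\ge1$ and from symmetry for $q=0$.

Any distinct points of the circle satisfy

$$
\sum_pd_p^3+3\sum_{p\ne q}\frac{d_p^2d_q}{\sin^2(x_p-x_q)}
=\Big(\sum_pd_p\Big)^3+3\sum_qd_q\Big(\sum_{p\ne q}d_p\cot(x_q-x_p)\Big)^2. \tag{21}
$$

To check this, expand the right-hand side. Terms with two distinct indices combine through $1+\cot^2=\sin^{-2}$. Terms with three distinct indices cancel, because $\cot\alpha\cot\beta+\cot\beta\cot\theta+\cot\theta\cot\alpha=1$ when $\alpha+\beta+\theta=0$.

For $p\ne q$, we have $\sigma_p\sigma_q=d_pd_q(d_p+d_q)/2$. The energy (14) is therefore the left-hand side of (21) plus $\mu-d^3$. By (20), it equals $(kc+d)^3+\mu-d^3$, as required.

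For general $r$, the positive part of $H$ is a direct sum of $r$ copies of a matrix with multiplicities $k/r$ and 1. By (8), $\kappa(H)\le r^3\big((kc/r+d)^3+\mu-d^3\big)$, which matches the lower bound. ∎

Identity (21) is the weighted form of the classical identity behind Sutherland's ground state. Equations (20) describe an electrostatic equilibrium of Stieltjes type [Szegő (1975), Section 6.7].

Theorem 6 makes (9) explicit for all systems with $\operatorname{rank}(AB)\le2$, and in particular whenever $m\le2$ or $n\le2$. It also covers exchangeable systems of any dimension, where $m=n$ and $A,B,M$ commute with all permutation matrices. In that case, $H_t$ is scalar on the line through $(1,\dots,1)^{\mathrm T}$ and on its orthogonal complement.

In case (b), the locally optimal design is particularly simple. By (16), it uses equally spaced times and alternates between the directions

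$$
\lambda^{1/4}u_1+\mu^{1/4}u_2\qquad\text{and}\qquad\lambda^{1/4}u_1-\mu^{1/4}u_2, \tag{22}
$$

where $u_1,u_2$ are orthonormal eigenvectors of $H$ for $\lambda,\mu$.

**Corollary 7.** *The equality $\kappa(H)=(\operatorname{Tr}H^{1/3})^3$ holds if and only if all positive eigenvalues of $H$ coincide. If $H_t$ has two distinct positive eigenvalues for some $t\in[0,T]$, the limit (9) is strictly smaller than the optimal limit for separate grids in any orthonormal basis of the noise space.*

**Proof.** Theorem 6(a) gives equality for coinciding eigenvalues. If $x^3\neq y^3$ are positive eigenvalues, then

$$
x^3+y^3+6(xy)^{3/2}<x^3+y^3+3xy(x+y)=(x+y)^3.
$$

Apply (18) to this pair and add the remaining eigenvalues by (8). The last assertion follows from (11) and continuity in $t$. ∎

## 7. Dimension-free bounds for arbitrary spectra

For a general spectrum, we place the charges on the circle in decreasing order of size. Suitable positions are supplied by the planar case of the weighted strong polarization inequality of [Galicer, Ortega-Moreno and Pinasco (2026)]. For equal weights, this case is due to [Ambrus, Ball and Erdélyi (2013)]. We include a short proof, which averages over critical points as in [Martínez and Ortega-Moreno (2026)].

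**Lemma 8.** *For finitely many distinct points $x_p\in\mathbb R/\pi\mathbb Z$ and weights $b_p>0$, there is a point $x$, different from all $x_p$, such that*

$$
\sum_p\frac{b_p^2}{\sin^2(x-x_p)}\le\Big(\sum_pb_p\Big)^2.
$$

**Proof.** Normalise $\sum b_p=1$ and put $h(z):=\sum b_p\cot(z-x_p)$. This function has no nonreal zeros, since $\operatorname{Im}h(z)$ and $\operatorname{Im}z$ have opposite signs. Between consecutive poles it has exactly one zero $\xi_j$, with $\rho_j:=-1/h'(\xi_j)>0$.

The periodic function $1/h(z)+\sum\rho_j\cot(z-\xi_j)$ is entire and tends to $\pm\mathrm i(1-\sum\rho_j)$ as $\operatorname{Im}z\to\pm\infty$. By Liouville's theorem it is constant, so $\sum\rho_j=1$. Differentiating it at $x_p$ gives $\sum_j\rho_j\sin^{-2}(\xi_j-x_p)=1/b_p$. Hence

$$
\sum_j\rho_j\sum_p\frac{b_p^2}{\sin^2(\xi_j-x_p)}=1,
$$

and one of the points $\xi_j$ has the required property. ∎

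**Theorem 9.** *For every $m$ and every $H\in\mathbb S_m^+$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, we have $\ell(H)\le\kappa(H)\le2\ell(H)$. Moreover,*

$$
\sum_pp^2\lambda_p\le\kappa(H)\le216\sum_pp^2\lambda_p. \tag{23}
$$

**Proof.** Write $a_p:=\lambda_p^{1/4}$, and put

$$
S_j:=\sum_{p\le j}a_p,\qquad g_j:=\sum_{p<j}(a_p-a_j)=S_j-ja_j.
$$

Let $\ell_j$ be the value of $\ell$ for the first $j$ eigenvalues, with $\ell_0=0$. The substitution $u=a_j-s$ in (1) gives

$$
\begin{aligned}
\ell_j-\ell_{j-1}&=4\int_0^{a_j}\big((g_j+ju)^3-(g_j+(j-1)u)^3\big)\,\mathrm du\\
&=a_j^2\big(6g_j^2+(8j-4)g_ja_j+(3j^2-3j+1)a_j^2\big).
\end{aligned} \tag{24}
$$

Comparing the coefficients of $g_j^2$, $g_ja_j$ and $a_j^2$, we obtain

$$
2(\ell_j-\ell_{j-1})\ge a_j^4+6a_j^2C_j^2,\qquad
C_j:=\tfrac43g_j+(j-\tfrac23)a_j=S_{j-1}+\tfrac13(g_j+a_j). \tag{25}
$$

The bound $\ell\le\kappa$ is Theorem 4, and the proof of Theorem 6 gives equality for rank at most two. For larger rank, discard the zero eigenvalues, and append one zero if the rank is odd. We construct a symmetric configuration with energy at most $2\ell(H)$.

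Set $x_1=0$ and $x_2=\pi/2$. These two points have energy $\ell_2$. The other indices form the pairs $\{q,q+1\}$ for $q=3,5,\dots$. Put $b_p:=\sqrt{\bar\sigma_p}$, so that

$$
b_1=a_1,\qquad b_2=a_2,\qquad b_q^2=b_{q+1}^2=\tfrac12(a_q^2+a_{q+1}^2)\le a_q^2.
$$

Suppose $x_1,\dots,x_{q-1}$ have been placed symmetrically. Adding the next pair at $\pm x$ raises the energy by

$$
\Delta_q=a_q^4+a_{q+1}^4+12b_q^2\bigg(\sum_{p<q}\frac{b_p^2}{\sin^2(x-x_p)}+\frac{b_q^2}{8\sin^2x}+\frac{b_q^2}{8\cos^2x}\bigg).
$$

The last two terms account for the interaction $6b_q^4/\sin^2 2x$ within the pair. They merge with the terms $p=1,2$, changing those weights to $(b_p^2+b_q^2/8)^{1/2}\le b_p+a_q/16$.

Lemma 8 now gives a point $x$ outside the existing configuration. Since that configuration is symmetric and contains $0$ and $\pi/2$, the points $\pm x$ are distinct and new. For this choice,

$$
\Delta_q\le\sum_{j=q}^{q+1}\big(a_j^4+6a_j^2B_q^2\big),\qquad B_q:=\sum_{p<q}b_p+\frac{a_q}8. \tag{26}
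$$

Each earlier pair $\{i,i+1\}$ satisfies $b_i+b_{i+1}\le(a_i+a_{i+1})+(a_i-a_{i+1})$. By monotonicity, the differences $a_i-a_{i+1}$ sum to at most $a_3-a_q$. Hence

$$
B_q\le S_{q-1}+(a_3-a_q)+a_q/8.
$$

For $j\in\{q,q+1\}$, we have $g_j\ge3(a_3-a_q)$. This is trivial for $q=3$ and otherwise follows from the first three terms of $g_j$. Consequently,

$$
C_q\ge S_{q-1}+(a_3-a_q)+a_q/3\ge B_q,\qquad
C_{q+1}\ge S_{q-1}+a_q+(a_3-a_q)\ge B_q.
$$

By (25) and (26), $\Delta_q\le2(\ell_{q+1}-\ell_{q-1})$. Summing over the pairs and applying Lemma 5 proves $\kappa(H)\le2\ell(H)$.

To prove (23), note that (24) implies

$$
j^2\lambda_j\le\ell_j-\ell_{j-1}\le6a_j^2S_j^2.
$$

The first inequality gives the lower bound. For the upper bound we use the standard argument for a weighted Hardy inequality. By Hölder's inequality,

$$
S_j^4\le\Big(\sum_{p\le j}p^{-3/4}\Big)^3\sum_{p\le j}p^{9/4}\lambda_p\le64j^{3/4}\sum_{p\le j}p^{9/4}\lambda_p.
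$$

Since $\sum_{j\ge p}j^{-5/4}\le5p^{-1/4}$, it follows that $\sum j^{-2}S_j^4\le320\sum p^2\lambda_p$. The Cauchy–Schwarz inequality then gives $\sum a_j^2S_j^2\le18\sum p^2\lambda_p$. Thus $2\ell(H)\le216\sum p^2\lambda_p$. ∎

Combining Theorems 2 and 9, the explicit quantity $\frac1{12}\big(\int_0^T\sqrt[3]{\ell(H_t)}\,\mathrm dt\big)^3$ is between one half of the optimal error constant and the constant itself, for every system (2). When $\gamma>0$, this determines the asymptotic number of samples needed for a prescribed small error within a factor of $\sqrt2$.

## 8. Illustrative example: independent Ornstein–Uhlenbeck processes

Consider the decoupled system

$$
\mathrm dX^{(p)}_t=-X^{(p)}_t\,\mathrm dt+\sqrt{\lambda_p}\,\mathrm dW^{(p)}_t,\qquad X_0^{(p)}=0, \tag{27}
$$

for $p=1,\dots,m$, with $M=I_m$. Then $H_t=\mathrm e^{2(t-T)}\Lambda_m$, where $\Lambda_m:=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Theorem 2 gives

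$$
\lim_{N\to\infty}N^2\mathcal T_N=c_T\,\kappa(\Lambda_m),\qquad c_T:=\tfrac9{32}\big(1-\mathrm e^{-2T/3}\big)^3.
$$

For $\Lambda_2=\operatorname{diag}(64,1)$, formulas (10) and (18) yield

$$
\kappa_{\rm com}=260,\qquad\kappa_{\rm sep}=125,\qquad\kappa=113.
$$

By (22), the last value is attained with the alternating combinations $\sqrt8\,W^{(1)}\pm W^{(2)}$. Two independent equations can therefore be integrated together with fewer samples than they need separately.

For $\lambda_p=p^{-3}$, write $h_m:=\sum_{p\le m}1/p$. Then $\kappa_{\rm sep}=h_m^3$, whereas $h_m\le\kappa\le216h_m$ by (23). The gain has order $(\ln m)^2$. In infinite dimensions, it affects the order of convergence.

**Theorem 10.** *Consider (27) for all $p\ge1$, with a nonincreasing summable sequence $\lambda_p\ge0$. Let the error be the sum of the terminal mean-square errors of all coordinates, and allow directions with finitely many nonzero entries. Then $\mathcal T_N=O(N^{-2})$ if and only if $\sum p^2\lambda_p<\infty$. With coordinate directions only, this order is impossible unless $\sum\lambda_p^{1/3}<\infty$.*

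**Proof.** Formula (4) remains valid, column by column. Restriction to the leading $m\times m$ block increases neither the error nor the jump rank. By the proof of Theorem 2 and (23),

$$
\liminf_{N\to\infty}N^2\mathcal T_N\ge c_T\,\kappa(\Lambda_m)\ge c_T\sum_{p\le m}p^2\lambda_p
$$

for every $m$. For coordinate directions, the same restriction and (10) give the lower bound $c_T(\sum_{p\le m}\lambda_p^{1/3})^3$. This proves both necessity statements.

For sufficiency, spend $2m$ observations on the first $m$ coordinates and estimate the others by zero. The kernel of the first $m$ coordinates is $u\sqrt{\Lambda_m}$, where $u=\mathrm e^{t-T}\in[\mathrm e^{-T},1]$ and $\mathrm dt\le\mathrm e^T\mathrm du$. By (5), (7) and (23),

$$
\mathcal T_{2m}\le\mathrm e^T\varepsilon_m(\Lambda_m)+\frac12\sum_{p>m}\lambda_p
\le\frac{18\,\mathrm e^T}{m^2}\sum_{p\ge1}p^2\lambda_p.
$$

Monotonicity in $N$ completes the proof. ∎

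For example, $\lambda_p=p^{-3}\ln^{-2}(p+1)$ satisfies the first summability condition but not the second. Rotating directions then achieve the mean-square order $N^{-2}$, while no family of separate grids does.

## 9. Conclusion

Choosing the directions as well as the times of the noise observations preserves the $1/3$ power law for the terminal error of a linear SDE, but changes the quantity under the cube root. We have computed the new spectral constant for rank at most two and for two-valued spectra in which one multiplicity divides the other. For all spectra, we have determined it within a factor of 2. Sampling along principal axes is suboptimal unless the positive eigenvalues coincide, and in infinite dimensions it can lose the order of convergence. The exact constant remains open in the other cases, the simplest being three distinct positive eigenvalues.
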